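\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Why Bid Low?\\[0.2em]
\large A Short Proof of Equilibrium Uniqueness in Large\\
First-Price Two-Stage Auctions with Discrete Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a two-stage first-price auction, the two highest bidders receive messages from the seller and may then raise their bids.
Ashkenazi-Golan, Tsodikovich and Viossat studied this auction with finitely many private values, a finite set of bids that separates them, and bidders who stay below their values.
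They showed that, under uniform full support and with enough bidders, the unique symmetric equilibrium is to submit the highest bid below one's value.
We give a short proof based on counting with one rival left out.
It needs no subsequences of equilibria, no division into asymptotic cases and no binomial estimates.
The same inequality gives existence and uniqueness, and it excludes asymmetric equilibria too.
It also gives an explicit sufficient number of bidders, valid for all information structures, whose constant cannot be improved by more than a factor of three.
\end{abstract}

\bigskip
\noindent\emph{JEL} classification: D44, D82.

\newpage

\section{Introduction}

This paper concerns the effect of competition in auctions that end with a Best and Final Offer (BAFO) stage.
A classical theme, going back to \citet{wilson} and \citet{milgrom}, is that many competitors leave little surplus to the winner.
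A BAFO stage might weaken this effect, since a bidder can start low and raise his offer only if the seller's message suggests that he must.

\citet{atv}, henceforth ATV, showed that with discrete bids and enough bidders this does not happen.
In their model values are private, bidders stay below their values, and the distribution of values has uniform full support.
Their main theorem (Theorem 1 there) says that, for any information structure and all large $n$, the unique symmetric equilibrium with $n$ bidders is the profile $\Sigma^*$ in which everyone opens with the highest bid below his value.

Our contribution is a simpler proof of this theorem.
Consider the highest type that sometimes departs from $\Sigma^*$.
Let $s$ be the probability of reaching the second stage with the lowest bid used by this type, and let $w$ be the probability of winning with the bid prescribed by $\Sigma^*$.
We show that
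\[
(n-1)\,\delta_n\, s\leq 6w,
\]
where $\delta_n$ is ATV's lower bound on the conditional probability that a rival shares this type.
Bidding low multiplies the winner's profit by at most a constant $R$, determined by the sets of values and bids.
So it cannot pay when $(n-1)\delta_n>6R$.

Under this explicit condition, $\Sigma^*$ is the only equilibrium in which bidders stay below their values, whether symmetric or not.
An example shows that $6$ cannot be replaced by any constant smaller than $2$.
For completeness, we also include ATV's companion result that $\Sigma^*$ remains an equilibrium when the messages are garbled in the sense of Definition~\ref{def:info}.
The argument for that result is theirs.

After a review of earlier work, Section~\ref{sec:model} sets up the auction and Section~\ref{sec:lemma} proves the inequality.
Section~\ref{sec:example} contains the example, which the proof does not use.
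Section~\ref{sec:main} deduces the theorem and Section~\ref{sec:remarks} concludes.
Appendix~\ref{app:alt} covers the alternative distributional assumption proposed by ATV.

\subsection{Motivation and Related Literature}

ATV argue by contradiction along a sequence of symmetric equilibria with $n\to\infty$.\footnote{All numbering and comparisons refer to the arXiv version of ATV. We have not examined the proof in the journal version of 2023.}
They pass to subsequences on which the highest underbidding type and its lowest bid are constant, and the probability of that bid converges.
If the limit is below $1$, they compare a binomial tail with $1/n$.
If it equals $1$, they introduce a small parameter and estimate both payoffs through a negative moment of a binomial variable.

We keep their choice of the highest underbidding type and its lowest bid.
We also keep their observation that this bid succeeds only if it meets at most one higher bid and survives the tie-break.
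What we replace is all of the asymptotic analysis.
Two cases arise there because $s$ and $w$ are estimated separately, and their orders of magnitude depend on the equilibrium.
We compare both with the probability of one event, namely that at most two rivals make the top bid.
That probability cancels and never has to be computed.

The closest antecedent of the theorem is due to \citet{dw}.
For one-stage first-price auctions with finitely many bids and many bidders, they showed that, under a condition on beliefs, only the highest bid below one's value survives iterated deletion of dominated bids.
Our lemma is a dominance statement in their spirit.
\citet{rs} gave other sufficient conditions, which need not require many bidders.
Neither result involves a second stage, and we use neither.
Finally, removing the $j$th indicator from a count before taking expectations is a standard device, familiar from the Poisson approximation method of \citet{chen}.
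We claim only its use in this problem.

\section{The Model}\label{sec:model}

The model is that of ATV.
The bidders are $N=\{1,\ldots,n\}$, with $n\geq3$.
Bidder $i$ privately observes his value, or type, $v_i\in V=\{v^1<\cdots<v^K\}$, and the vector of types has law $F_n$.
Bids lie in $B=\{b^1<\cdots<b^M\}$.
This set contains a bid below $v^1$ and a bid strictly between any two consecutive values.
Put
\[
\beta^k=\max\{b\in B: b<v^k\},
\qquad
R=\max_k\frac{v^k-b^1}{v^k-\beta^k}.
\]
Note that $\beta^\ell>v^k$ whenever $\ell>k$.

All bidders first submit \emph{opening bids}, and the two highest \emph{qualify}.
An information structure $\Theta:B^n\to\Delta(\Theta_1\times\cdots\times\Theta_n)$ draws private messages as a function of the opening bids.
Each finalist then submits a \emph{final bid}, no lower than his opening bid.
The higher final bid wins.
The winner earns his value minus his final bid, and the others earn zero.
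Ties in either stage are resolved uniformly at random.

A strategy chooses the opening bid as a function of the type, and the final bid as a function of the type, the opening bid and the message.
Bidders may randomize, independently of one another.
We identify strategies that differ only after opening bids they never make.
As in ATV, \emph{bidders always bid strictly below their values}, and equilibrium means Bayesian Nash equilibrium in such strategies.
ATV also exclude weakly dominated strategies; our theorem holds with or without this exclusion.

Under the \emph{revenue-maximizing strategy} $\sigma^*$, type $v^k$ bids $\beta^k$ in both stages.
We write $\Sigma^*$ for the profile in which everyone uses $\sigma^*$.
A bidder of type $v^k$ who opens with $\beta^k$ has no room to raise, so $\sigma^*$ is determined by its opening bids.

The next definition, in the tradition of \citet{blackwell}, is needed only for Theorem~\ref{thm:info}.

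\begin{definition}\label{def:info}
The structure $\Theta'$ is \emph{less informative} than $\Theta$ if, for every bidder $i$ and profile $\sigma_{-i}$ of his rivals, there is a garbling $L_i:\Theta_i\times B\to\Delta(\Theta_i')$ with the following property.
Given any opening bid $b_i$, and any opening bids $b_{-i}$ that are possible under $\sigma_{-i}$, applying $L_i(\cdot,b_i)$ to his message under $\Theta$ produces the law of his message under $\Theta'$.\footnote{In ATV's Definition 1 this identity is averaged over $b_{-i}$. Read literally, that matches only the marginal law of the message, which a garbling that ignores the message can always do. We impose the identity term by term, as their imitation argument requires.}

A structure is \emph{non-informative} if, for all type distributions and strategies, a finalist's message does not change his conditional distribution of the other finalist's final bid.
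\end{definition}

Let $D_k$ be the event that no type exceeds $v^k$.
Let $\delta_n$, which ATV denote by $\delta(F_n)$, be the smallest of the probabilities
\[
\Pr\bigl(v_j=v^k \bigm| D_k,\ v_i=v^k,\ (v_h)_{h\in S}\bigr),
\]
over all $k$, all $i\neq j$, all $S\subseteq N\setminus\{j\}$ and all realizations of positive probability.
This definition presupposes that $\Pr(D_k,\,v_i=v^k)>0$ for all $i$ and $k$, which we assume throughout.

\begin{assumption}\label{ass:ufs}
The family $(F_n)$ has \emph{uniform full support}: $\liminf_{n\to\infty}\delta_n>0$.
\end{assumption}

For instance, if types are i.i.d.\ with positive probabilities $p^1,\ldots,p^K$, then $\delta_n=\min_k p^k/(p^1+\cdots+p^k)$ for every $n$.

\section{Underbidding in Auctions With Many Bidders}\label{sec:lemma}

One lemma suffices.
It says that a bidder does not want to underbid if this places him last, possibly with ties, among the bidders of his type.

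\begin{lemma}\label{lem:main}
Let $(n-1)\delta_n>6R$.
Fix a bidder $i$ of type $v^k$ and a bid $b<\beta^k$.
Suppose that rivals of type $v^k$ always open with at least $b$, and that rivals of each type $v^\ell>v^k$ always open with $\beta^\ell$.
Then $\sigma^*$ gives $i$ a strictly higher expected payoff than opening with $b$, whatever he would do afterwards.
\end{lemma}

\begin{proof}
Outside $D_k$ some rival opens above $v^k$, and $i$ earns zero either way.
We therefore condition throughout on $D_k$ and $v_i=v^k$.
Then nobody bids above $\beta^k$ in either stage.

Let $T$ be the set of bidders of type $v^k$, including $i$, and let $Y$ be the set of his rivals who open with $\beta^k$.
Neither set depends on what $i$ does.
Let $w$ be the probability that he wins with $\sigma^*$, and $s$ the probability that he qualifies with $b$.

Given the rivals' types and opening bids, $\sigma^*$ qualifies with probability $\min\{1,2/(|Y|+1)\}$ and then wins with probability at least $1/2$.
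The bid $b$ can qualify only if $|Y|\leq1$.
It does so with probability at most $2/|T|$, because there are two places and every member of $T$ is at least as likely as $i$ to get one.
Thus $w>0$ and
\begin{equation}\label{eq:ws}
w\geq\tfrac13\Pr(|Y|\leq2),
\qquad
s\leq2\,\E[Z],
\quad\text{where } Z=\frac{\one\{|Y|\leq1\}}{|T|}.
\end{equation}

For each rival $j$, recompute $Z$ with $j$ left out:
\[
Z_j=\frac{\one\{|Y\setminus\{j\}|\leq1\}}{|T\setminus\{j\}|}\geq Z.
\]
Then
\begin{equation}\label{eq:count}
\Pr(|Y|\leq2)
\;\geq\;\E\Bigl[\,\sum_{j\in T\setminus\{i\}}Z_j\Bigr]
\;\geq\;\delta_n\sum_{j\neq i}\E[Z_j]
\;\geq\;(n-1)\,\delta_n\,\E[Z].
\end{equation}
For the first inequality, the sum has $|T|-1$ terms, each at most $1/(|T|-1)$, and all of them vanish if $|Y|\geq3$ (an empty sum is zero).
For the second, $Z_j$ is determined by the types and opening bids of the bidders other than $j$.
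Given these, $j\in T$ with probability at least $\delta_n$, since their opening bids reveal nothing about $v_j$ beyond their types.

By \eqref{eq:ws} and \eqref{eq:count}, $(n-1)\delta_n s\leq6w$, so $s<w/R$.
Opening with $b$ therefore earns at most
\[
(v^k-b)\,s\;\leq\;R\,(v^k-\beta^k)\,s\;<\;(v^k-\beta^k)\,w,
\]
and the last expression is the payoff of $\sigma^*$.
\end{proof}

\section{Example}\label{sec:example}

Before turning to the theorem, we show that the number of bidders in Lemma~\ref{lem:main} is of the right order.
Let $V=\{1/2,R\}$ and $B=\{0,1,R-1\}$ with $R>3$; this agrees with the earlier meaning of $R$.
Each bidder independently has the high value with probability $p\in(0,1)$, so $\delta_n=p$.
The seller reveals all opening bids.

Consider the following profile.
Low types bid $0$.
High types open with $1$ and keep this bid, unless the other finalist opened with $R-1$, in which case they match it.

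\begin{claim}\label{clm:example}
Let $q=(1-p)^{n-1}$.
If $np<2(R-1)\frac{1-q}{1+q}$, this profile is a symmetric equilibrium in strategies that are not weakly dominated.
\end{claim}

\begin{proof}
Only high types have a choice.
If $X\sim\mathrm{Bin}(n-1,p)$ is the number of high rivals, a high type who follows the profile earns
\[
(R-1)\,\E\Bigl[\frac1{X+1}\Bigr]
=(R-1)\,\frac{1-(1-p)^n}{np}
\geq\frac{(R-1)(1-q)}{np}>\frac{1+q}{2}.
\]
Opening with $R-1$ wins surely if $X=0$ and with probability $1/2$ otherwise, so it earns only $(1+q)/2$.
After opening with $0$ or $1$, he faces a final bid of $0$ or $1$.
In both cases his unique best final bid is $1$, because $R>3$.
Opening with $0$ thus only lowers his chance of qualifying, and is strictly worse than opening with $1$.

It follows that the strategy is a best reply, and that another best reply can differ from it only against an opening bid of $R-1$.
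There, matching is the only way to earn anything.
Hence no strategy weakly dominates it.
\end{proof}

Now fix $p$ and $0<c<2$, and take $n=\lceil cR/p\rceil+2$.
As $R\to\infty$ we have $q\to0$ and $np/R\to c$, so the claim eventually applies.
The auction then has an equilibrium other than $\Sigma^*$, although $(n-1)\delta_n>cR$.

\section{The Main Result}\label{sec:main}

Existence and uniqueness both follow at once from Lemma~\ref{lem:main}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, if $(n-1)\delta_n>6R$, then $\Sigma^*$ is the unique equilibrium for every information structure, and $\sigma^*$ is not weakly dominated.

In particular, under Assumption~\ref{ass:ufs} there is an $N_0$, independent of the information structure, such that $\Sigma^*$ is the unique symmetric equilibrium for all $n>N_0$.
\end{theorem}

\begin{proof}
If all rivals use $\sigma^*$, the lemma applies to every $k$ and every $b<\beta^k$.
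So $\sigma^*$ is the unique best reply.
Hence $\Sigma^*$ is an equilibrium and $\sigma^*$ is not weakly dominated.\footnote{Allowing deviations to bids of $v^k$ or more would change nothing. Winning with such a bid yields no profit, so capping both bids at $\beta^k$ never lowers the deviator's payoff.}

Suppose that there is another equilibrium.
Take the largest $k$ such that some bidder of type $v^k$ opens below $\beta^k$ with positive probability.
Let $b$ be the lowest opening bid that any bidder of this type uses with positive probability, and let $i$ be a bidder who uses it.
By the lemma, $i$ gains by playing $\sigma^*$ on those occasions, a contradiction.

Finally, Assumption~\ref{ass:ufs} gives $(n-1)\delta_n>6R$ for all large $n$.
\end{proof}

By Section~\ref{sec:example}, the first statement becomes false if $6$ is replaced by a constant below $2$.

ATV complement their theorem with a comparison of information structures (Theorem 2 there).
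We record it together with their imitation argument.

\begin{theorem}\label{thm:info}
Suppose that $\Sigma^*$ is an equilibrium under $\Theta$.
If $\Theta'$ is less informative than $\Theta$ or non-informative, in the sense of Definition~\ref{def:info}, then $\Sigma^*$ is an equilibrium under $\Theta'$.
\end{theorem}

\begin{proof}
Bidders who use $\sigma^*$ ignore their messages, so the payoffs at $\Sigma^*$ are the same under both structures.
It suffices to show that the best payoff against such rivals under $\Theta'$ is attainable under $\Theta$.
If $\Theta'$ is less informative, the deviator garbles his message and then acts as he would under $\Theta'$.
If $\Theta'$ is non-informative, his expected payoff from each final bid does not depend on his message.
He then has a best reply that ignores it, and this reply is also available under $\Theta$.
\end{proof}

Consequently, if $\Theta'$ is less informative than $\Theta$ for every $n$, the number of bidders beyond which $\Sigma^*$ is always an equilibrium is no larger under $\Theta'$ than under $\Theta$.

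\section{Concluding Remarks}\label{sec:remarks}

The proof of Theorem~\ref{thm:main} uses very little about the second stage.
The price is at least the highest opening bid, and a finalist who is not outbid wins at least half of the time.
This is why the seller's messages never appear in it.

With $r<n$ finalists, replace the events $|Y|\leq1$ and $|Y|\leq2$ by $|Y|\leq r-1$ and $|Y|\leq r$, and change $Z_j$ accordingly.
The factors $2$ and $1/3$ in \eqref{eq:ws} become $r$ and $1/(r+1)$, so the same proof works when $(n-1)\delta_n>r(r+1)R$.

For two finalists, the best constant lies between $2$ and $6$, and we have not determined it.
Our threshold is common to all information structures.
It therefore does not decide ATV's conjecture that withholding information makes $\Sigma^*$ the unique equilibrium with fewer bidders.

\appendix
\numberwithin{equation}{section}

\section{An Alternative Assumption on the Distribution of Values}\label{app:alt}

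In their Appendix B, ATV remark that uniform full support can be replaced by two binomial bounds.
The estimates \eqref{eq:ws} cover this variant as well.
As before, $T$ is the set of bidders of type $v^k$, and probabilities are conditional on $D_k$ and $v_i=v^k$.

\begin{proposition}\label{prop:alt}
In the model of Section~\ref{sec:model}, suppose that $\Pr(|T|<12R)<1/(2Rn)$ for all $i$ and $k$.
Then $\Sigma^*$ is the unique equilibrium for every information structure.
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:main}, the condition on $\delta_n$ served only to show that $s<w/R$.
The bounds stated just before \eqref{eq:ws} give $w\geq1/n$ and
\[
s\;\leq\;\frac{2}{12R}\Pr(|Y|\leq1)+\Pr(|T|<12R)
\;<\;\frac{3w}{6R}+\frac{w}{2R}\;=\;\frac wR.
\]
So the conclusion of the lemma holds, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

Now let each rival of type $v^k$ be marked independently with probability $1/2$, a mark standing for a bid in a prescribed range.
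The first of ATV's two bounds says that, for some fixed $\delta>0$, the probability of at most one mark is at most
\[
\varepsilon_n=(1-\delta/2)^{n-1}+(n-1)(\delta/2)(1-\delta/2)^{n-2}.
\]
Given $|T|<12R$, there is no mark with probability at least $2^{-12R}$.
Hence $\Pr(|T|<12R)\leq2^{12R}\varepsilon_n=o(1/n)$, and Proposition~\ref{prop:alt} applies for all large $n$.

\end{document}
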